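# Robust Stochastic Convex Optimization: The Role of Dimension and Gradient Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust stochastic convex optimization, an adversary inspects $n$ sampled losses and replaces an $\eta$ fraction of them. When the population risk is convex and the gradients have bounded second moments, the best known excess risk in dimension $d$ is $\widetilde O(\sqrt\eta+\sqrt{d/n})$. This bound is vacuous for $d\ge n$, even if the gradients have small effective dimension $k$. We determine the correct dependence on $d$, with and without a limit on gradient queries. For $n\ge k/\eta^2$ and every $d\ge k$, we prove the following.

1. A one-pass algorithm attains excess risk $O\big(\sqrt\eta+\min\{\sqrt{\eta k},\,1,\,(\eta d/n)^{1/4}\}\big)$.
2. No algorithm making $Q$ gradient queries does better, apart from a factor $\sqrt{\log Q}$ in the term $\sqrt{\eta k}$.
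3. With unrestricted access to the losses, the minimax rate is $\Theta\big(\sqrt\eta+\min\{\sqrt{\eta k},\,\eta^{1/4},\,\eta^{1/3}(d/n)^{1/6}\}\big)$.

In particular, there are regimes where excess risk $O(\eta^{1/4})$ is statistically attainable, yet every algorithm with at most $e^{\eta k}$ queries has constant excess risk.

## 1 Introduction

Let $\mathcal W$ be the Euclidean unit ball in $\mathbb R^d$. A learner wants to minimize the population risk

$$F(w)=\mathbb E_{z\sim\mathcal D}[f(w;z)]$$

over $\mathcal W$. Its data are $n$ independent draws from $\mathcal D$, of which an adversary has replaced up to $\eta n$ after seeing all of them.

**Robust stochastic convex optimization (SCO).** Following Gao et al. (2025), we allow the individual losses to be non-convex and their gradients to be heavy-tailed:

$$\textbf{Assumption I: } F \text{ is convex on }\mathcal W.$$

$$\textbf{Assumption II: } \mathbb E\big[\nabla f(w;z)\nabla f(w;z)^\top\big]\preceq \mathrm{Id}\ \text{ and }\ \mathbb E\|\nabla f(w;z)\|^2\le k\ \text{ for all }w\in\mathcal W.$$

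We call $k\in[1,d]$ the *effective dimension*. For $k=d$ the second condition is redundant. In that case Gao et al. (2025) show that the optimal excess risk is $\widetilde\Theta(\sqrt\eta+\sqrt{d/n})$ and attain it in polynomial time.

**Ambient vs effective dimension.** In two closely related problems, only $k$ matters. Without contamination, stochastic gradient descent (SGD) has excess risk $\sqrt{k/n}$ in every dimension. With contamination but linear losses, the problem reduces to robust mean estimation, where the rate is $\sqrt\eta+\sqrt{k/n}$ (Lugosi and Mendelson, 2021). Can $d$ be replaced by $k$ in robust SCO as well? To our knowledge this has remained open. It is the relevant question for models with more parameters than examples. *We show that the answer is no, and find the dependence on $d$ that takes the place of $\sqrt{d/n}$.*

**Samples vs queries.** For mean estimation under a second moment bound, efficient algorithms match the statistical rate up to logarithms (Diakonikolas et al., 2020). The same holds for robust SCO when $k=d$. *For $k\ll d$, we show that attaining the statistical rate can take exponentially many gradient queries.*

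### 1.1 Our Contributions

Let $\mathfrak R_\infty$ be the minimax excess risk, and let $\mathfrak R_Q$ be the minimax excess risk with $Q$ queries. Both are defined in Section 1.2. For $n\ge k/\eta^2$ and $Q\ge n$, our results give

$$\mathfrak R_\infty\asymp\sqrt\eta+\min\Big\{\sqrt{\eta k},\ \eta^{1/4},\ \eta^{1/3}\Big(\frac dn\Big)^{1/6}\Big\},\tag{1}$$

$$\sqrt\eta+\min\Big\{\sqrt{\frac{\eta k}{\log Q}},\,1,\,\Big(\frac{\eta d}{n}\Big)^{1/4}\Big\}\lesssim\mathfrak R_Q\lesssim\sqrt\eta+\min\Big\{\sqrt{\eta k},\,1,\,\Big(\frac{\eta d}{n}\Big)^{1/4}\Big\}.\tag{2}$$

All implicit constants are universal.

1. **A one-pass algorithm.** In Section 3 we combine a stable gradient filter with Gaussian noise. This replaces the known term $\sqrt{d/n}$ by its geometric mean with $\sqrt\eta$.
2. **A matching query lower bound.** In Section 4 we prove the left side of (2). It is unconditional, applies to randomized algorithms, and holds even for smooth $F$.
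3. **The minimax rate.** In Section 5 we prove (1). The lower bound uses convex losses, so non-convexity of the individual losses has no statistical cost in this range.

For example, take $d=n$ and $k\ge(\log Q)/\sqrt\eta$. The previous guarantee is vacuous, the best $Q$-query algorithm has risk $\Theta(\eta^{1/4})$, and the best unrestricted learner has risk $\Theta(\eta^{1/3})$.

### 1.2 Preliminaries

Each loss is continuously differentiable near $\mathcal W$, and $F$ is finite. An instance is *admissible* if it satisfies Assumptions I and II. Integrating along segments and using Assumption II gives $\nabla F=\math E\nabla f$ and $\|\nabla F\|\le1$, as well as

$$\mathbb E\,\big(f(w;z)-f(w';z)\big)^2\le\|w-w'\|^2.\tag{3}$$

We write $F^*=\min_{\mathcal W}F$ and assume $1/n\le\eta\le1/100$ throughout.

**Adversary.** The adversary knows $\mathcal D$ and the clean sample $S=(z_1,\dots,z_n)$, but not the learner's coins. It replaces at most $\eta n$ examples by arbitrary losses, producing $(\tilde z_1,\dots,\tilde z_n)$.

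**Learners.** A learner knows $n,d,k,\eta$ and outputs $\widehat w\in\mathcal W$. An *unrestricted* learner sees the corrupted losses in full. A *$Q$-query* learner sees them only through $Q$ adaptively chosen points of $\mathcal W$. Each query returns the values and gradients of all $n$ corrupted losses at that point.

For each kind of learner, the minimax excess risk is the infimum of those $\varepsilon$ for which some learner guarantees $F(\widehat w)-F^*\le\varepsilon$ with probability at least $3/4$, for all admissible instances and all adversaries. The following baseline is standard.

**Proposition 1.** *For $Q\ge n$, we have $\sqrt\eta\lesssim\mathfrak R_\infty\le\mathfrak R_Q\lesssim\min\{1,\sqrt{\eta k}\}$.*

The upper bound comes from running SGD on a subsample so small that it is probably uncorrupted.

## 2 Related Work

The closest work is that of Gao et al. (2025), which improves on the SEVER algorithm of Diakonikolas et al. (2019). Assumption II with $k=d$ is their noncentral moment condition. Their analysis controls gradients on a net of the domain, which is where $d$ enters. Charikar et al. (2017) also rely on a spectral bound that holds uniformly over the domain. Prasad et al. (2020) apply robust mean estimators to fresh batches under Huber contamination. There the outliers do not depend on the clean sample, so an unused batch is independent of the current iterate. That independence fails in our setting.

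Blanc et al. (2022) and Blanc and Valiant (2025) reduce adaptive adversaries to oblivious ones, with a sample overhead that for replacement depends on the logarithm of the domain size. Separations are known for mean testing (Canonne et al., 2023) and distribution learning (Lechner et al., 2025). Evidence for computational gaps in other robust problems comes from statistical query bounds (Diakonikolas et al., 2017) and average-case reductions (Brennan and Bresler, 2020). Our gap is in the first-order oracle model, where the learner sees every individual gradient at each query point.

Our proofs borrow several techniques. Spectral filtering is due to Diakonikolas et al. (2016), and Kothari et al. (2022) stabilize filter weights with a strongly convex potential. We use Gaussian PAC-Bayes perturbations as in Catoni and Giulini (2017), and resilient subsets as in Steinhardt et al. (2018). Adding noise to limit information about a sample is standard in adaptive data analysis and generalization theory (Dwork et al., 2015; Pensia et al., 2018).

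On the lower bound side, directions missed by an entire sample appear in Shalev-Shwartz et al. (2009) and Feldman (2016). Kale et al. (2021) use random perturbations that vanish in expectation but trap gradient descent on the empirical loss. We attach perturbations of this kind to a hidden random direction, a standard device in oracle lower bounds (see Woodworth and Srebro, 2016).

## 3 One-pass SGD with a Stable Filter

For vectors $x=(x_1,\dots,x_m)$, let $\hat q$ be the unique minimizer of the convex program

$$\min_{q\in[0,1]^m}\ \Lambda(q):=\frac1m\sum_i(q_i\ln q_i-q_i+1)\quad\text{subject to}\quad\frac1m\sum_iq_ix_ix_i^\top\preceq8\,\mathrm{Id}.$$

Define $\mathsf{Fil}(x)=\frac1m\sum_i\hat q_ix_i$.

**Noisy filtered SGD.** The inputs are $\varepsilon\in(0,1]$ and batches $Z_1,\dots,Z_T$ of $m$ examples each. Set $\gamma=1/(\varepsilon T)$ and $w_1=0$, and iterate

$$g_t=\mathsf{Fil}\big((\nabla f(w_t;z))_{z\in Z_t}\big),\qquad w_{t+1}=\Pi(w_t-\gamma g_t+\xi_t).\tag{4}$$

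Here $\Pi$ is the projection onto $\mathcal W$, and the $\xi_t\sim\mathcal N(0,\mathrm{Id}/(dT))$ are independent. The output is $\bar w=\frac1T\sum_{t=1}^Tw_t$.

**Theorem 1.** *Suppose $\varepsilon:=((k+\eta d)/n)^{1/4}\le1$, and let $T=\lceil\varepsilon^{-2}\rceil$ and $m=\lfloor n/(2T)\rfloor$. Permute the corrupted sample uniformly at random and run (4) on its first $T$ batches. Then*

$$\mathbb E[F(\bar w)]-F^*\lesssim\sqrt\eta+\Big(\frac{k+\eta d}{n}\Big)^{1/4}.$$

The algorithm evaluates at most $n/2$ individual gradients and solves $T$ convex programs. If $n\ge k/\eta^2$, then $(k/n)^{1/4}\le\sqrt\eta$. So Theorem 1, Markov's inequality and Proposition 1 give the right side of (2).

The proof is in Appendix B. The difficulty is that a corrupted example can carry information about batches not yet used, and can steer the iterate to a point where their gradients are misleading. The filter limits the adversary's effect on a typical step to $O(\sqrt\eta)$. Through the Gaussian noise, this conveys only $O(\eta d/\varepsilon^2)$ nats in total. The resulting gradient bias is $O(\sqrt{\eta d/n}/\varepsilon)$, which we balance against the optimization error $\varepsilon$.

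## 4 A Lower Bound for Query-Efficient Learners

**Theorem 2.** *For all $n$, all $1\le k\le d$ and all $Q\ge2$,*

$$\mathfrak R_Q\gtrsim\min\Big\{\sqrt{\frac{\eta k}{\log Q}},\ 1,\ \Big(\frac{\eta d}{n}\Big)^{1/4}\Big\}.$$

*This holds even if $\nabla F$ is required to be $O(1)$-Lipschitz.*

We describe the construction here and give the proof in Appendix C. The risk is a scaled, smoothed version of

$$\max\{-\langle\theta,w\rangle,\ -\langle u,w\rangle-1/4\}.$$

The hidden direction $u$ becomes visible only after the learner advances along $\theta$. The vector $\theta$ is a sum of many nearly orthogonal *atoms*, which the examples reveal one at a time.

The losses also contain many mean-zero perturbations, each activated by its own hidden bundle of vectors. For most examples, an active perturbation cancels the gradient along $u$. Since there are exponentially many bundles, some bundle cancels it for all $n$ examples. The adversary inserts the vectors of that bundle as extra atoms. The learner cannot tell them from the true atoms, so with overwhelming probability any query that advances along $\theta$ also activates this bundle and hides $u$.

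## 5 The Minimax Rate

**Theorem 3.** *If $n\ge k/\eta^2$, then*

$$\mathfrak R_\infty\lesssim\sqrt\eta+\min\{\eta^{1/4},\ \eta^{1/3}(d/n)^{1/6}\}.$$

The learner splits the data in half. It searches the first half for subsets on which the output distribution of (4) changes little under further deletions. Every such distribution is within Wasserstein distance $O(r)$ of an ideal population run, where $r=\sqrt\eta/\varepsilon$. It also carries only $O(dr^2)$ nats about the second half. The second half can therefore compare these distributions with error $O(\sqrt\eta+r^2\sqrt{d/n})$.

**Theorem 4.** *For all $n$ and all $1\le k\le d$,*

$$\mathfrak R_\infty\gtrsim\min\{\sqrt{\eta k},\ \eta^{1/4},\ \eta^{1/3}(d/n)^{1/6}\}.$$

*This holds even if every loss is convex.*

Both proofs are in Appendix D. Together with Proposition 1, they give (1).

### 5.1 Queries and Samples Separate

Substituting into (1) and Theorem 2 gives an exponential gap.

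**Corollary 1.** *Let $k\ge1/\eta$, $n\ge k/\eta^2$ and $d\ge n/\eta$. Then $\mathfrak R_\infty\asymp\eta^{1/4}$, whereas $\mathfrak R_Q\gtrsim1$ for every $Q\le e^{\eta k}$.*

The rates also determine sample complexities. Fix $\eta$, $k$ and a target risk $\varepsilon$ with $\sqrt\eta\ll\varepsilon\ll\min\{\eta^{1/4},\sqrt{\eta k/\log Q}\}$. Up to an additive $O(k/\eta^2)$, which does not depend on $d$:

- unrestricted learners need $\Theta(\eta^2d/\varepsilon^6)$ examples;
- learners with $Q\ge n$ queries need $\Theta(\eta d/\varepsilon^4)$ examples.

**Remark 1.** The bounds (2) also hold for every $n$ when $d\ge k/\eta$. We do not determine $\mathfrak R_\infty$ in general for $n<k/\eta^2$, nor whether the factor $\sqrt{\log Q}$ in (2) is sharp. Theorem 2 concerns oracle access, and makes no claim about algorithms that exploit an explicit formula for the loss.

## Appendix A. Preliminaries

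### A.1 Additional notation

We write $\mathsf I$ for mutual information, $\mathsf W_2$ for the quadratic Wasserstein distance, and $F(\nu)=\mathbb E_{w\sim\nu}F(w)$. For finite measures, the Hellinger metric $h$ is given by $h^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. A matrix $A$ is *nearly orthonormal* if $0.9\,\mathrm{Id}\preceq A^\top A\preceq1.1\,\mathrm{Id}$.

### A.2 Basic probability results

We use the following standard facts (see Boucheron et al., 2013, unless noted).

**(P1)** KL divergence satisfies the chain rule and data processing. It is jointly convex, dominates $h^2$, and is superadditive over coordinates when its second argument is a product measure. The change of measure inequality states that $\mathbb E_\mu g\le\mathrm{KL}(\mu\|\mu_0)+\ln\mathbb E_{\mu_0}e^g$.

**(P2)** If $\xi\sim\mathcal N(0,s^2\mathrm{Id})$ and $g$ is Lipschitz, then $\operatorname{Var}g(\xi)\le s^2\,\mathbb E\|\nabla g(\xi)\|^2$.

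**(P3)** Let $B$ be a $d\times L$ matrix with independent $\mathcal N(0,1/d)$ entries. If $L\le d/2500$, then $B$ is nearly orthonormal except with probability $2e^{-d/5000}$ (Davidson and Szarek, 2001, Theorem II.13). For fixed $\|w\|\le1$ and a uniformly random unit vector $u$,

$$\Pr\big(\|B^\top w\|>\sqrt{L/d}+t\big)\le e^{-dt^2/2},\qquad\Pr\big(|\langle u,w\rangle|>t\big)\le2e^{-dt^2/2}.$$

**(P4)** A hypergeometric variable $X$ satisfies $\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$. This follows from the binomial Chernoff bound and Hoeffding (1963, Theorem 4).

### A.3 Basic algorithmic results

The *population run* uses the same noise as (4):

$$u_1=0,\qquad u_{t+1}=\Pi(u_t-\gamma\nabla F(u_t)+\xi_t),\qquad\bar u=\frac1T\sum_{t=1}^Tu_t.$$

**Lemma 1.** *Consider the update in (4) with arbitrary random vectors $g_t$ of norm at most $3$. Suppose $w_t$ is $\mathcal F_t$-measurable and $\xi_t$ is independent of $(\mathcal F_t,g_t)$. Let*

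$$\beta_t^2=\mathbb E\big\|\mathbb E[g_t\mid\mathcal F_t]-\nabla F(w_t)\big\|^2,\qquad\beta^2=\frac1T\sum_t\beta_t^2.$$

*(a) $\mathbb EF(\bar w)-F^*\le\varepsilon+5/(\varepsilon T)+2\beta$.*

*(b) If $u_t$ is also $\mathcal F_t$-measurable, then $(\mathbb E\|\bar w-\bar u\|^2)^{1/2}\le(2\beta+4/\sqrt T)/\varepsilon$.*

**Proof.** (a) Let $w^*$ minimize $F$ on $\mathcal W$. Since $\mathbb E\|\xi_t\|^2=1/T$,

$$\mathbb E\|w_{t+1}-w^*\|^2\le\mathbb E\|w_t-w^*\|^2-2\gamma\,\mathbb E\langle g_t,w_t-w^*\rangle+9\gamma^2+1/T.$$

Convexity gives $\mathbb E\langle g_t,w_t-w^*\rangle\ge\mathbb EF(w_t)-F^*-2\beta_t$. Sum over $t$, divide by $2\gamma T=2/\varepsilon$, and apply Jensen's inequality.

(b) Let $\Delta_t^2=\mathbb E\|w_t-u_t\|^2$. The noise cancels before projection, and $\langle\nabla F(w_t)-\nabla F(u_t),w_t-u_t\rangle\ge0$. Hence

$$\Delta_{t+1}^2\le\Delta_t^2+2\gamma\beta_t\Delta_t+16\gamma^2.$$

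So $\Delta=\max_{t\le T}\Delta_t$ satisfies $\Delta^2\le2\beta\Delta/\varepsilon+16/(\varepsilon^2T)$, which implies the claim. ∎

**Proof of Proposition 1.** The point $0$ has excess risk at most $1$. For the other upper bound, choose $\ell=\lfloor1/(20\eta)\rfloor$ distinct indices at random. Projected SGD on the corresponding clean examples, with step size $1/\sqrt{k\ell}$, has expected excess risk at most $\sqrt{k/\ell}$. With probability at least $0.95$, none of these examples is corrupted. Markov's inequality gives the bound.

For the lower bound, let $\alpha=\eta/100$ and $s\in\{\pm1\}$. Let the loss be $s\alpha^{-1/2}\langle e_1,w\rangle$ with probability $\alpha$, and zero otherwise. With probability at least $0.99$, the adversary can make every loss zero. On that input, for one of the two signs, the learner has excess risk at least $\sqrt\alpha$ with probability at least $1/2$. ∎

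**Smoothing convention.** Our hard instances have finitely many Lipschitz losses. We check convexity of $F$ on the ball of radius $2$, and we check the moment bounds at almost every point of that ball. We then convolve all losses with a smooth density supported on a ball of arbitrarily small radius $\delta$. This makes them continuously differentiable and changes $F$ by at most $\delta$. It preserves convexity and smoothness on $\mathcal W$, and it preserves Assumption II by Jensen's inequality.

## Appendix B. Missing proofs from Section 3

### B.1 Supporting technical results

**Lemma 2.** *The filter has the following properties.*

*(a) $\|\mathsf{Fil}(x)\|\le\sqrt8$.*

*(b) If $x$ and $x'$ differ in $b$ positions, then $\|\mathsf{Fil}(x)-\mathsf{Fil}(x')\|\le14\sqrt{b/m}$.*

*(c) Let $P$ have mean $\mu$ and second moment matrix $\Sigma\preceq\mathrm{Id}$ with $\operatorname{tr}\Sigma\le k$. If $x$ is random and $\mathrm{KL}(\mathrm{law}(x)\|P^m)\le\kappa$, then $\|\mathbb E\,\mathsf{Fil}(x)-\mu\|^2\lesssim(k+\kappa)/m$.*

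**Proof.** Part (a) follows from Cauchy–Schwarz and the constraint.

For the other parts, let $\rho,\rho'$ be finite measures under which a vector $x$ has second moment matrix at most $8\,\mathrm{Id}$. Write $d\rho-d\rho'=(\sqrt{d\rho}-\sqrt{d\rho'})(\sqrt{d\rho}+\sqrt{d\rho'})$ and apply Cauchy–Schwarz in each direction. This gives

$$\Big\|\int x\,d\rho-\int x\,d\rho'\Big\|^2\le32\,h^2(\rho,\rho').\tag{5}$$

(b) All entries of $\hat q$ are positive, because $q\ln q$ has slope $-\infty$ at zero and small positive vectors are feasible. By first-order optimality, every feasible $q$ satisfies

$$\Lambda(q)-\Lambda(\hat q)\ge\frac1m\sum_i\Big(q_i\ln\frac{q_i}{\hat q_i}-q_i+\hat q_i\Big)\ge\frac1m\sum_i\big(\sqrt{q_i}-\sqrt{\hat q_i}\big)^2.\tag{6}$$

Let $\hat q'$ be the minimizer for $x'$, and let $q$ be $\hat q$ with the $b$ differing positions set to zero. Then $q$ is feasible for both inputs and gives the same weighted sum on both.

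Each summand of $\Lambda$ lies in $[0,1]$, so $\Lambda(\hat q')\le\Lambda(q)\le\Lambda(\hat q)+b/m$. By symmetry, $\Lambda(\hat q)\le\Lambda(\hat q')+b/m$. Thus $q$ is suboptimal by at most $b/m$ for $x$, and by at most $2b/m$ for $x'$. By (5) and (6), the distance in (b) is at most $(\sqrt{32}+8)\sqrt{b/m}$.

(c) We first bound $\mathbb E\Lambda(\hat q)$. The matrix constraint is strictly feasible, so Lagrange duality gives

$$m\Lambda(\hat q)=\sup_{A\succeq0}\Big\{\sum_i\big(1-e^{-x_i^\top Ax_i}\big)-8m\operatorname{tr}A\Big\}.$$

Let $Y_i(v)=1-\cos\langle v,x_i\rangle$. The expression in braces is the mean of $\sum_iY_i(v)-4m\|v\|^2$ over $v\sim\mathcal N(0,2A)$. Therefore

$$m\Lambda(\hat q)\le\sup_v\Big\{\sum_iY_i(v)-4m\|v\|^2\Big\}.\tag{7}$$

For $y\in[0,2]$ we have $e^{y/2}\le1+y$. Also $Y_i(v)\le\langle v,x_i\rangle^2/2$. Hence $\mathbb E_Pe^{Y_i(v)/2}\le e^{v^\top\Sigma v/2}$, and the variable

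$$\Xi=\ln\mathbb E_{v'\sim\mathcal N(0,\mathrm{Id}/m)}\exp\Big(\frac12\sum_iY_i(v')-\frac m2v'^\top\Sigma v'\Big)$$

satisfies $\mathbb E_{P^m}e^\Xi\le1$. By (P1), $\mathbb E\,\Xi\le\kappa$ under the actual law of $x$.

Fix $v$ and change measure to $v'\sim\mathcal N(v,\mathrm{Id}/m)$, at KL cost $m\|v\|^2/2$. This gives

$$\frac12\sum_i\mathbb E_{v'}Y_i(v')\le\Xi+\frac k2+m\|v\|^2.$$

Moreover,

$$\mathbb E_{v'}Y_i(v')=1-e^{-\|x_i\|^2/(2m)}\cos\langle v,x_i\rangle\ge Y_i(v)/2.$$

With (7), we obtain $m\Lambda(\hat q)\le4\Xi+2k$. Thus $\mathbb E\Lambda(\hat q)\le(4\kappa+2k)/m$.

Now define the measures $P'=\mathbb E\frac1m\sum_i\delta_{x_i}$ and $\rho=\mathbb E\frac1m\sum_i\hat q_i\delta_{x_i}$. By (P1), $h^2(P',P)\le\kappa/m$. By joint convexity of $h^2$,

$$h^2(\rho,P')\le\mathbb E\frac1m\sum_i\big(1-\sqrt{\hat q_i}\big)^2\le\mathbb E\Lambda(\hat q).$$

The measure $\rho$ has first moment $\mathbb E\,\mathsf{Fil}(x)$ and second moment matrix at most $8\,\mathrm{Id}$. Applying (5) to $\rho$ and $P$ finishes the proof. ∎

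**Lemma 3.** *Run (4) on two fixed sequences of $Tm$ examples that differ in a fraction $a$ of positions. The KL divergence between the two laws of $(w_1,\dots,w_T)$ is at most $98\,ad/\varepsilon^2$.*

**Proof.** Suppose batch $t$ differs in $b_t$ positions. Given the same $w_t$, the two updates before projection are Gaussians with covariance $\mathrm{Id}/(dT)$. By Lemma 2(b), their means are within $14\gamma\sqrt{b_t/m}$. Their divergence is therefore at most $98\,dT\gamma^2b_t/m$. Apply data processing and the chain rule, and use $\sum_tb_t=aTm$. ∎

### B.2 Proof of Theorem 1

Since $n\ge100$ and $T\le2\sqrt n$, we have $m\ge n/(4T)\gtrsim\varepsilon^2n$.

Apply the learner's permutation to the clean sample too, and call its first $2T$ batches $Z_1,\dots,Z_{2T}$. They are independent, each with law $\mathcal D^m$. Let $w_t$ be the iterates of the run on the *corrupted* data, and let $\mathcal F_t=\sigma(Z_{<t},w_{\le t})$.

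**Information about unused batches.** Let $\mathsf K(\cdot\mid Z_{<t})$ be the law of the first $t$ iterates of a run on the clean batches. It does not depend on $Z_{\ge t}$. Using independence of the batches,

$$\mathsf I(Z_{\ge t};\mathcal F_t)=\mathsf I(Z_{\ge t};w_{\le t}\mid Z_{<t})\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(w_{\le t}\mid Z_1,\dots,Z_{2T})\,\big\|\,\mathsf K(\cdot\mid Z_{<t})\big).$$

By convexity, conditioning further on the permuted corrupted sample can only increase the right side. The expected fraction of corrupted positions among the first $Tm$ is at most $\eta$. Lemma 3 therefore gives

$$\mathsf I(Z_{\ge t};\mathcal F_t)\le98\,\eta d/\varepsilon^2.$$

The permutation is uniform, so $(Z_s,Z_{<t},w_{\le t})$ has the same law for every $s\in\{t,\dots,2T\}$. There are at least $T$ such batches, and they are independent. Superadditivity yields

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Z_t\mid\mathcal F_t)\,\|\,\mathcal D^m\big)=\mathsf I(Z_t;\mathcal F_t)\le\frac{98\,\eta d}{\varepsilon^2T}.$$

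**Gradient bias.** Let $g_t^\circ$ be the filter applied to the gradients of the clean batch $Z_t$ at $w_t$. By Lemma 2(b), $\mathbb E\|g_t-g_t^\circ\|^2\le196\eta$. Apply Lemma 2(c) to $g_t^\circ$ conditionally on $\mathcal F_t$, with $P$ the law of $\nabla f(w_t;z)$ for a fresh $z\sim\mathcal D$. We get

$$\beta_t^2\lesssim\eta+\frac km+\frac{\eta d}{\varepsilon^2Tm}\lesssim\eta+\frac{k+\eta d}{\varepsilon^2n}=\eta+\varepsilon^2.$$

Lemma 1(a) completes the proof. ∎

By (5) and (6), it suffices to find a feasible point of each convex program with objective error $O(\eta)$. This changes each $g_t$ by $O(\sqrt\eta)$ and affects only the constants above.

## Appendix C. Missing proofs from Section 4

We prove Theorem 2. For a sufficiently small universal $c>0$, set

$$L=\lceil4000\ln(400(Q+1))\rceil,\qquad K=\Big\lfloor c\min\Big\{\frac kL,\ \frac1\eta,\ \sqrt{\frac d{\eta n}}\Big\}\Big\rfloor.$$

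If $K<500$, the claim follows from Proposition 1, whose hard instance is linear. Otherwise it suffices to prove a lower bound of order $\sqrt{\eta K}$. Define

$$\alpha=\frac\eta{100},\qquad p=\alpha K,\qquad\tau=\frac1{2000\sqrt K},\qquad M=\lceil5(1-p)^{-n}\rceil.$$

Then $\ln M\le3\eta Kn$, so $K(L+\ln M)\le4cd$. For small $c$, this implies

$$d\tau^2\ge32(L+\ln M).\tag{8}$$

### C.1 Lower bound construction

**Hidden parameters.** Draw a $d\times(K-1)L$ matrix $A$ and $d\times L$ matrices $B_1,\dots,B_M$, all with independent $\mathcal N(0,1/d)$ entries. The columns of $A$ are the true atoms, and the $B_j$ are the bundles. Independently, draw a uniformly random unit vector $u$. Put

$$\theta=A\mathbf 1/\sqrt{KL},\qquad\theta_j=B_j\mathbf 1/\sqrt{KL}.$$

Let $\mathcal E$ be the event that every matrix $[A,B_j]$ is nearly orthonormal and $|\langle u,\theta\rangle|\le0.01\|\theta\|$. By (P3) and (8), $\Pr(\mathcal E)\ge0.98$. On $\mathcal E$,

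$$0.9\le\|\theta\|\le1.05,\qquad\|\theta_j\|\le1.05/\sqrt K,\qquad\|B_j\|_{\rm op}\le1.05.$$

**Perturbations.** Let $\phi$ be the convex function that vanishes on $(-\infty,0.2]$ and has derivative $\min\{1,10(t-0.2)_+\}$. It satisfies $\phi(t)\ge t-0.25$. Let $\varsigma(t)=\operatorname{sign}(t)(|t|-\tau)_+$. Define

$$\Phi(w)=\phi(\langle\theta-u,w\rangle),\qquad\Phi_j(w)=\phi\big(\langle\theta+\theta_j,w\rangle-\varsigma(\langle u,w\rangle)\big),$$

$$\chi_j(w)=\min\Big\{1,\ \frac1\tau\Big(\|B_j^\top w\|-\max\big\{\tau,\ \max_{i\ne j}\|B_i^\top w\|\big\}\Big)_+\Big\},$$

and set $H_j=\chi_j\cdot(\Phi_j-\Phi)$.

On $\mathcal E$ and for $\|w\|\le2$, the function $\Phi_j-\Phi$ is $O(1)$-Lipschitz, and its magnitude is at most $2.1/\sqrt K+\tau=O(\tau)$. The function $\chi_j$ takes values in $[0,1]$ and is $O(1/\tau)$-Lipschitz. Hence $H_j$ is $O(1)$-Lipschitz.

The sets $\{H_j\ne0\}$ are disjoint, and a Lipschitz function has zero gradient almost everywhere on its zero set. So at almost every $w$, at most one $\nabla H_j(w)$ is nonzero.

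**Data distribution and loss.** An example is $z=(a,y)$. The vector $a$ equals each column of $A$ with probability $\alpha/L$, and is zero otherwise. Independently, $y_1,\dots,y_M$ are i.i.d. Bernoulli$(p)$. The loss is

$$f(w;z)=-\sqrt{L/\alpha}\,\langle a,w\rangle+\sqrt p\,\Phi(w)+\sqrt p\sum_{j=1}^M\Big(1-\frac{y_j}p\Big)H_j(w).\tag{9}$$

The last sum has mean zero, so

$$F(w)=\sqrt p\,\big(-\langle\theta,w\rangle+\Phi(w)\big).$$

This function is convex, and its gradient is $O(1)$-Lipschitz on $\mathcal E$.

We check the moments of the three terms in (9) on $\mathcal E$.

- The gradient of the first has second moment matrix $AA^\top\preceq1.1\,\mathrm{Id}$, with trace at most $1.1KL$.
- The gradient of the second has norm $O(1)$.
- The gradient of the third has expected squared norm $(1-p)\sum_j\|\nabla H_j\|^2=O(1)$.

Since $KL\le k$, dividing $f$ by a universal constant and smoothing with radius $\delta\le\tau/4$ gives an admissible instance. We suppress that constant below.

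**Adversary.** The adversary takes the first index $j^*$ for which $y_{j^*}=0$ in all $n$ examples. Such an index exists with probability at least $1-e^{-5}\ge0.99$.

Then, independently for each example with $a=0$, it replaces $a$ by a uniformly random column of $B_{j^*}$ with probability $\alpha/(1-\alpha(K-1))$. The expected number of changes is $\alpha n$, so the budget is exceeded with probability at most $0.01$.

If no $j^*$ exists or the budget is exceeded, the actual adversary does nothing. We analyze the experiment with no budget limit and subtract these probabilities at the end.

### C.2 Proof of Theorem 2

Let $\widetilde A$ be $[A,B_{j^*}]$ with its columns in uniformly random order. The corrupted vectors $\tilde a_1,\dots,\tilde a_n$ are i.i.d., and they equal each column of $\widetilde A$ with the same probability $\alpha/L$. The index $j^*$ is independent of the hidden parameters.

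Condition on $j^*$, $\widetilde A$, $(\tilde a_i)_i$ and the learner's coins. Then the columns of $B_{j^*}$ form a uniformly random $L$-subset of the columns of $\widetilde A$. The vector $u$ and the other bundles keep their original distributions.

**A simulated run.** Let $s(w)=\langle\widetilde A\mathbf 1,w\rangle/\sqrt{KL}=\langle\theta+\theta_{j^*},w\rangle$. Run the learner on the losses

$$f_i^{\rm sim}(w)=-\sqrt{L/\alpha}\,\langle\tilde a_i,w\rangle+\sqrt p\,\phi(s(w)),$$

scaled and smoothed in the same way as (9). Under our conditioning, the queries and the output of this run are at most $Q+1$ fixed points.

Call $w\in\mathcal W$ *typical* if:

1. $|\langle u,w\rangle|\le\tau/2$;
2. $\|B_j^\top w\|\le\tau/2$ for all $j\ne j^*$;
3. either $s(w)\le0.1$ or $\|B_{j^*}^\top w\|\ge3\tau$.

**A fixed point is almost always typical.** By (P3) and (8), the first two conditions fail with total probability at most $3e^{-L}$.

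For the third, suppose that $\widetilde A$ is nearly orthonormal and $s(w)>0.1$. The entries $t_1,\dots,t_{KL}$ of $\widetilde A^\top w$ satisfy $\sum_it_i^2\le1.1$. Suppose a fraction $b$ of them are at least $0.05/\sqrt{KL}$. By Cauchy–Schwarz,

$$0.1<s(w)\le0.05+\sqrt{1.1\,b},$$

so $b\ge0.002$. By (P4), except with probability $e^{-L/4000}$, at least $0.001L$ of these entries belong to $B_{j^*}$. In that case

$$\|B_{j^*}^\top w\|^2\ge0.001L\cdot\frac{0.0025}{KL}\ge9\tau^2.$$

So whenever $\widetilde A$ is nearly orthonormal, all the simulated points are typical, except with conditional probability $4(Q+1)e^{-L/4000}\le0.01$.

**The simulation is exact near typical points.** Assume $\mathcal E$. Let $w$ be typical and let $\|w'-w\|\le\tau/4$. Then $\varsigma(\langle u,w'\rangle)=0$, and $\|B_j^\top w'\|\le\tau$ for all $j\ne j^*$. Since $y_{j^*}=0$ in every example,

$$f(w';\tilde z_i)-f_i^{\rm sim}(w')=\sqrt p\,\big(1-\chi_{j^*}(w')\big)\big(\Phi(w')-\phi(s(w'))\big).$$

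We check that the right side vanishes in both cases of the third condition.

- If $\|B_{j^*}^\top w\|\ge3\tau$, then $\|B_{j^*}^\top w'\|\ge2\tau$, so $\chi_{j^*}(w')=1$.
- If $s(w)\le0.1$, then $s(w')$ and $\langle\theta-u,w'\rangle$ are both at most $0.1+2\tau+2.1/\sqrt K\le0.2$. So $\Phi(w')=\phi(s(w'))=0$.

The real and simulated losses thus have the same values and gradients at $w$, also after smoothing. If all simulated points are typical, induction on the queries shows that the real and simulated runs coincide.

**Excess risk.** A typical output $\widehat w$ satisfies

$$F(\widehat w)\ge\sqrt p\,\big(-\langle u,\widehat w\rangle-0.25\big)\ge-0.26\sqrt p.$$

On $\mathcal E$, the point $w^\circ=(\theta/\|\theta\|+u)/2\in\mathcal W$ has $\langle\theta,w^\circ\rangle\ge0.44$ and $\langle\theta-u,w^\circ\rangle\le0.2$. Hence $F^*\le-0.44\sqrt p$.

Altogether, with probability at least $0.95$, the event $\mathcal E$ holds, the attack is carried out within budget, and the excess risk is at least $0.18\sqrt p\gtrsim\sqrt{\eta K}$. By averaging, some fixed admissible instance causes this error with probability at least $0.95$. ∎

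## Appendix D. Missing proofs from Section 5

### D.1 Supporting technical results

In this subsection and the next, $n\ge k/\eta^2$ and $\varepsilon\in[\sqrt\eta,1]$. Set

$$r=\sqrt\eta/\varepsilon,\qquad T=\lceil1/\eta\rceil,\qquad m=\lfloor n/(8T)\rfloor.$$

Then $m\ge1$ and $k/m\lesssim\eta$. Let $\mathcal P$ be the first $\lfloor n/2\rfloor$ indices, and let $\mathcal V$ be the rest.

For $J\subseteq\mathcal P$ with $|\mathcal P\setminus J|\le2\eta n$, draw a uniformly random sequence of $Tm$ distinct indices from $J$ and run (4) on those examples. For a fixed dataset, let $\nu_J$ be the law of $\bar w$ when the corrupted examples are used. Let $\nu_J^\circ$ be its law when the clean examples are used. Let $\nu_*$ be the law of the population output $\bar u$.

**Lemma 4 (Deletions).** *With probability at least $0.98$ over $S$, every $J$ as above satisfies*

$$\mathsf W_2(\nu_J^\circ,\nu_*)\le C_1r\qquad\text{and}\qquad F(\nu_J^\circ)-F^*\le C_1\varepsilon,$$

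*where $C_1$ is a universal constant.*

**Proof.** Let $J=J(S)$ be any rule for choosing such a set. Since $|J|-Tm\ge n/4$, the probability of drawing any given index sequence from $J$ is at most

$$\prod_{i=0}^{Tm-1}\frac{|\mathcal P|-i}{|J|-i}\le e^{8\eta Tm}$$

times its probability when drawing from $\mathcal P$. Drawing from $\mathcal P$ yields i.i.d. examples. So the unconditional law of the batches has density at most $e^{8\eta Tm}$ with respect to $\mathcal D^{Tm}$. By the chain rule,

$$\frac1T\sum_t\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Z_t\mid Z_{<t})\,\|\,\mathcal D^m\big)\le8\eta m.$$

Take $\mathcal F_t=\sigma(Z_{<t},\xi_{<t})$. Lemma 2(c) gives $\beta^2\lesssim\eta+k/m\lesssim\eta$.

Given $S$, the pair $(\bar w,\bar u)$ is a coupling of $\nu^\circ_{J(S)}$ and $\nu_*$. Lemma 1 therefore gives

$$\mathbb E\,\mathsf W_2(\nu^\circ_{J(S)},\nu_*)\lesssim r,\qquad\mathbb EF(\nu^\circ_{J(S)})-F^*\lesssim\varepsilon.$$

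For each of the two quantities, let $J(S)$ be a maximizing set and apply Markov's inequality. ∎

**Lemma 5 (Loss differences).** *Let $\nu,\nu'$ be distributions on $\mathcal W$ within $\mathsf W_2$-distance $O(r)$ of $\nu_*$. For independent $w\sim\nu$, $w'\sim\nu'$ and $z\sim\mathcal D$,*

$$\mathbb E\big(f(w;z)-f(w';z)\big)^2\lesssim r^2+k/d.$$

**Proof.** Consider two population runs with noise sequences $\xi,\xi'\in\mathbb R^{dT}$. Monotonicity of $\nabla F$ gives

$$\|u_{t+1}-u'_{t+1}\|\le\sqrt{\|u_t-u'_t\|^2+4\gamma^2}+\|\xi_t-\xi'_t\|.$$

By induction, $\|u_t-u'_t\|\le2\gamma\sqrt{t-1}+\sum_{s<t}\|\xi_s-\xi'_s\|$. Since $\gamma\sqrt T\le r$,

$$\|\bar u(\xi)-\bar u(\xi')\|\le2r+\sqrt T\,\|\xi-\xi'\|.$$

Take a maximal $(2r/\sqrt T)$-separated subset of $\mathbb R^{dT}$. On this set, $\bar u$ is $2\sqrt T$-Lipschitz. By Kirszbraun's theorem, a Lipschitz map between subsets of Euclidean spaces extends to the whole space with the same constant. Extending and then projecting onto $\mathcal W$ gives a $2\sqrt T$-Lipschitz map $U$ with $\|U-\bar u\|\le8r$ everywhere.

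By (P2) and Assumption II,

$$\mathbb E_z\operatorname{Var}_\xi f(U(\xi);z)\le\frac{4T}{dT}\,\mathbb E\|\nabla f(U(\xi);z)\|^2\le\frac{4k}d.$$

This proves the claim for two independent copies of $U(\xi)$. Couple $w$ and $w'$ to such copies, each within $L^2$-distance $O(r)$, and apply (3). ∎

**Lemma 6 (Information).** *For every clean sample, every allowed corruption, and every $J$ with $|\mathcal P\setminus J|\le\eta n$, we have $\mathrm{KL}(\nu_J\|\nu_{\mathcal P}^\circ)\lesssim dr^2$.*

**Proof.** Draw an index sequence from $\mathcal P$. Replace its entries outside $J$ by uniformly random unused elements of $J$. The law of the new sequence is invariant under permutations of $J$, so it is a uniform sequence of distinct elements of $J$.

Use clean examples for the first sequence and corrupted examples for the second. They differ at a position only if the original index is corrupted or lies outside $J$. This has probability at most $2\eta n/|\mathcal P|\le5\eta$. Apply Lemma 3, data processing and joint convexity. ∎

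### D.2 Proof of Theorem 3

**The learner.** Call $J\subseteq\mathcal P$ *resilient* if $|\mathcal P\setminus J|\le\eta n$ and

$$\mathsf W_2(\nu_J,\nu_{J'})\le2C_1r\quad\text{for all }J'\subseteq J\text{ with }|\mathcal P\setminus J'|\le2\eta n.$$

This condition depends only on the corrupted sample. If no set is resilient, output $0$. Otherwise fix a resilient set $J_0$. Let $\psi$ clip its argument to $[-1,1]$, and set

$$\sigma=r+\sqrt{k/d},\qquad\lambda=\sigma^{-1}\sqrt{\eta+dr^2/n}.$$

Give each resilient $J$ the score

$$\mathrm{sc}(J)=\frac1{\lambda|\mathcal V|}\sum_{i\in\mathcal V}\mathbb E_{(w,w')\sim\nu_J\otimes\nu_{J_0}}\,\psi\Big(\lambda\big(f(w;\tilde z_i)-f(w';\tilde z_i)\big)\Big).$$

Choose a resilient $\widehat J$ of least score, and output the mean $\widehat w$ of $\nu_{\widehat J}$. By convexity, $F(\widehat w)\le F(\nu_{\widehat J})$.

**Resilient sets are close to the population run.** Assume the event of Lemma 4. Let $J^*$ be the set of uncorrupted indices in $\mathcal P$. For its subsets, $\nu_J=\nu_J^\circ$. Hence $J^*$ is resilient and $F(\nu_{J^*})-F^*\le C_1\varepsilon$.

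For any resilient $J$, comparing with $J\cap J^*$ gives

$$\mathsf W_2(\nu_J,\nu_*)\le3C_1r.\tag{10}$$

Since $F$ is $1$-Lipschitz, it follows that

$$F(\widehat w)-F^*\lesssim\varepsilon+r.\tag{11}$$

**The scores are accurate.** Write $X(w,w';z)=\lambda(f(w;z)-f(w';z))$. The function $\psi$ is odd and satisfies $e^{\psi(x)}\le1+x+x^2$ for all real $x$. So for fixed $w,w'$,

$$\mathbb E_ze^{\pm\psi(X)}\le\exp\big(\pm\mathbb E_zX+\mathbb E_zX^2\big).$$

The measure $\mu_0=\nu_{\mathcal P}^\circ\otimes\nu_{\mathcal P}^\circ$ is independent of the clean examples in $\mathcal V$. For each sign, the variable

$$\mathbb E_{\mu_0}\exp\sum_{i\in\mathcal V}\Big(\pm\psi\big(X(w,w';z_i)\big)\mp\mathbb E_zX-\mathbb E_zX^2\Big)$$

therefore has mean at most $1$. With probability at least $0.98$, both variables are at most $100$. On that event, (P1) gives, simultaneously for all $\mu$,

$$\Big|\frac1{|\mathcal V|}\sum_{i\in\mathcal V}\mathbb E_\mu\psi\big(X(w,w';z_i)\big)-\mathbb E_\mu\mathbb E_zX\Big|\le\mathbb E_\mu\mathbb E_zX^2+\frac{\mathrm{KL}(\mu\|\mu_0)+\ln100}{|\mathcal V|}.$$

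Take $\mu=\nu_J\otimes\nu_{J_0}$ with $J$ resilient. By (10) and Lemma 5, the second moment on the right is $O(\lambda^2\sigma^2)$. By Lemma 6, the divergence is $O(dr^2)$. Replacing each $z_i$ by $\tilde z_i$ changes the average on the left by at most $4\eta$. Since $1/n\le\eta$,

$$\big|\mathrm{sc}(J)-F(\nu_J)+F(\nu_{J_0})\big|\lesssim\lambda\sigma^2+\frac{\eta+dr^2/n}\lambda=2\sigma\sqrt{\eta+dr^2/n}.$$

Using $r\le1$, $k\le d$ and $k/n\le\eta^2$, the right side is $O(\sqrt\eta+r^2\sqrt{d/n})$. Comparing $\widehat J$ with $J^*$ gives

$$F(\widehat w)-F^*\lesssim\varepsilon+r^2\sqrt{d/n}.\tag{12}$$

Both (11) and (12) hold with probability at least $0.96$. The theorem follows on taking

$$\varepsilon=\sqrt\eta+\min\{\eta^{1/4},\ \eta^{1/3}(d/n)^{1/6}\}.\qquad∎$$

### D.3 Proof of Theorem 4

For a sufficiently small universal $c>0$, let

$$K=\Big\lfloor c\min\Big\{k,\ \eta^{-1/2},\ \Big(\frac d{\eta n}\Big)^{1/3}\Big\}\Big\rfloor.$$

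If $K<10$, use Proposition 1. Otherwise it suffices to prove a lower bound of order $\sqrt{\eta K}$. Set

$$\alpha=\frac\eta{100},\qquad p=441K^2\alpha\le\frac12,\qquad\tau=\frac1{20\sqrt K},\qquad M=K+\lceil5(1-p)^{-n}\rceil.$$

Then $K\ln M\lesssim K^3\eta n\le c^3d$.

**Lower bound construction.** Draw independent vectors $a_1,\dots,a_M\sim\mathcal N(0,\mathrm{Id}/d)$ and a uniformly random set $G\subset[M]$ of size $K-1$. Put $a_0=0$.

An example is $z=(\ell,X)$. The label $\ell$ equals each element of $G$ with probability $\alpha$, and is $0$ otherwise. The set $X$ contains each $j\in[M]\setminus G$ independently with probability $p$, independently of $\ell$. The loss is the convex function

$$f(w;z)=-\alpha^{-1/2}\langle a_\ell,w\rangle+p^{-1/2}\max_{j\in X}\,\big(\langle a_j,w\rangle-\tau\big)_+,$$

where an empty maximum is zero.

Let $w^\circ$ be the unit vector along $\sum_{j\in G}a_j$. Let $\mathcal E$ be the event that:

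- any $\min\{2000K,M\}$ of the vectors $a_j$ form a nearly orthonormal matrix;
- $\langle a_j,w^\circ\rangle\le\tau$ for every $j\notin G$.

By (P3) and the Gaussian tail bound, for small $c$,

$$\Pr(\mathcal E^c)\le2M^{2000K}e^{-d/5000}+Me^{-d\tau^2/2}\le0.02.$$

**Admissibility.** Assume $\mathcal E$ and $\|w\|\le2$. Call $j$ *active* if $\langle a_j,w\rangle\ge\tau$. Fewer than $2000K$ indices are active, because $2000K\tau^2=5>1.1\|w\|^2$.

At almost every $w$, the gradient of the second term of $f$ is either zero or $p^{-1/2}a_j$ for an active $j$. Each of the latter values has probability at most $p$. Therefore

$$\mathbb E\big[\nabla f\nabla f^\top\big]\preceq2\sum_{j\in G}a_ja_j^\top+2\sum_{j\text{ active}}a_ja_j^\top.$$

The right side has operator norm at most $4.4$ and trace $O(K)$. So for small $c$, the loss $f/3$ is admissible after smoothing. On $\mathcal E$ we also have

$$F^*\le F(w^\circ)\le-\sqrt{0.9\,\alpha(K-1)}\le-0.9\sqrt{\alpha K}.\tag{13}$$

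**Adversary.** Let $\mathcal U$ be the set of indices that belong to none of $X_1,\dots,X_n$. With probability at least $0.99$, the set $\mathcal U\setminus G$ is nonempty. The adversary picks $j^*$ uniformly from it. It then changes each label $0$ to $j^*$ independently with probability $\alpha/(1-\alpha(K-1))$. As in Appendix C, the budget is exceeded with probability at most $0.01$, and we subtract this at the end.

Let $G^+=G\cup\{j^*\}$. The corrupted labels are i.i.d., with mass $\alpha$ on each element of $G^+$. For $G^+\subseteq\mathcal U$, the joint probability of $(G,j^*,X_1,\dots,X_n)$ is

$$\binom M{K-1}^{-1}\frac1{|\mathcal U|-K+1}\prod_{i=1}^np^{|X_i|}(1-p)^{M-K+1-|X_i|}.$$

This does not depend on which element of $G^+$ is $j^*$. So, given the vectors $a_j$, the set $G^+$, the corrupted sample and the learner's coins, the index $j^*$ is uniform on $G^+$.

**Excess risk.** Let $t_j=\langle a_j,\widehat w\rangle$. On $\mathcal E$ we have $\sum_{j\in G^+}t_j^2\le1.1$. A fresh set $X$ contains $j^*$ with probability $p$, so

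$$F(\widehat w)\ge-\sqrt\alpha\sum_{j\in G}t_j+\sqrt p\,(t_{j^*}-\tau)_+.$$

*Case 1: at most $K/2$ indices of $G^+$ have $t_j>2\tau$.* Then

$$\sum_{j\in G}t_j\le2\tau K+\sqrt{1.1K/2}\le0.85\sqrt K.$$

By (13), the excess risk is at least $0.05\sqrt{\alpha K}$.

*Case 2: more than $K/2$ indices of $G^+$ have $t_j>2\tau$.* With conditional probability at least $1/2$, the index $j^*$ is one of them. In that event,

$$F(\widehat w)\ge-1.05\sqrt{\alpha K}+\sqrt p\,\tau=0,$$

so the excess risk is at least $0.9\sqrt{\alpha K}$.

Thus, with probability at least $0.5-0.04$, the event $\mathcal E$ holds, the attack is carried out within budget, and the excess risk is $\Omega(\sqrt{\eta K})$. By averaging, some fixed admissible instance causes this error with probability greater than $1/4$. ∎
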